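# THE NUMBER OF RAYS OF A DUAL PAIR OF LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

Let $X=\{x\ge0: Ax\ge a\}$ and $Y=\{y\ge 0: A^Ty\le b\}$ be non-degenerate, with $A$ of order $m$ by $r$, and with $X$ non-empty and bounded. The least possible number of rays of $Y$ is $m$, which corrects a count of Lemke.

The main result concerns the greatest number. If $r\le3$ or $m\le4$, then $X$ can have as many extreme points, and $Y$ at the same time as many rays, as the Upper Bound Theorem allows. If $r\ge4$, $m\ge5$, and $m+r$ exceeds an absolute constant, this is impossible. No relation between $m$ and $r$ is assumed.

## A. Introduction

This paper determines how few rays the constraint sets of a dual pair of linear programs can have when both sets are non-degenerate and one is non-empty and bounded. For all but finitely many orders, it also decides whether they can have as many rays as their dimensions permit.

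The starting point is Theorem 5 of Lemke [12]: the feasible set of a complementarity problem of order $n$ with non-negative definite matrix, if non-empty and non-degenerate, has at least $n$ rays. In linear programming that set is $X\times Y$, and $n=m+r$. Lemke infers that $Y$ has at least $m+r$ rays when $X$ is bounded. The theorem is correct but the inference is not, because each ray of $Y$ occurs in $X\times Y$ once for every extreme point of $X$. The sharp lower bounds are $m$ for $Y$ and $m(r+1)$ for $X\times Y$ (Theorem 1). This part is elementary.

In the other direction, McMullen's Upper Bound Theorem [14] limits the extreme points of $X$ and the rays of $Y$ separately. We show that both limits can be reached together if $r\le 3$ or $m\le 4$ (Theorem 2), and for at most finitely many other pairs $(m,r)$ (Theorem 3). In geometric terms, project a regular simplex onto two complementary orthogonal subspaces, each of dimension at least four. If the simplex has enough vertices, the two images cannot both be simplicial neighborly polytopes retaining all of them.

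The difficult case is that in which $m$ and $r$ are comparable, and the proof uses all basic solutions, feasible or not. A primal and a dual basic solution whose supports meet in one index have reciprocal components there. If both limits are reached, a basic solution with nearly equal numbers of positive and negative components can have few small positive components, and the number of such solutions is known exactly. Following the lines of the two systems, we find that the dual components must often be large, whereas their primal reciprocals can seldom be small.

As to earlier work, Clark [5] showed that $X$ and $Y$, when non-empty, are not both bounded. Klee [11] studied the extreme points and rays of a single polyhedron. The sign criterion for neighborliness is Gale's [9], and Welzl [17] relates the Upper Bound Theorem to the simplices containing a point. Pfeifle and Ziegler [16] showed that McMullen's bound is not always attained by monotone paths. The nearest obstructions known to us concern the neighborliness of centrally symmetric polytopes [4, 13, 15]. They rest on exact antipodal pairs of vertices, which are not available here. On the positive side, it follows from Donoho and Tanner [7] that two random complementary projections of proportional dimensions are both $k$-neighborly with $k$ proportional to $n$. Other borrowed ideas are credited where they are used.

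## B. Counting Proofs

Throughout, $n=m+r$. We write $e$ for a column of ones, $e_i$ for a unit column, $f(\cdot)$ for the number of extreme points of a polyhedron, and $\rho(\cdot)$ for its number of rays (unbounded edges). The *slack vectors* of $x\in X$ and $y\in Y$ are $(x,Ax-a)$ and $(b-A^Ty,y)$, both in $\mathbb R^n$.

**Def. 1.** The pair $X,Y$ is *admissible* if $X$ is non-empty and bounded, no point of $X$ has more than $r$ zero slacks, and no point of $Y$ has more than $m$.

For an admissible pair,

$$\rho(X\times Y)=f(X)\,\rho(Y). \tag{1}$$

**Def. 2.** Let $\mathcal P\subset\mathbb R^n$ be an affine subspace of dimension $d$ that contains a positive vector and whose non-negative part $P$ is bounded. Then $P$ is *simple* if none of its points has more than $d$ zero components. It is *neighborly* if any $\lfloor d/2\rfloor$ components vanish together at some point of $P$.

In the usual terminology it is the polar of $P$ that is neighborly. A small displacement of $\mathcal P$ leaves a simple $P$ simple and does not change $f(P)$. The Upper Bound Theorem [14] states that

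$$f(P)\le\mu(n,d):=\binom{n-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{n-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}, \tag{2}$$

and that a simple $P$ attains equality if and only if it is neighborly.

A $k$-dimensional linear subspace of $\mathbb R^n$ is *generic* if any $k$ components of its vectors can be prescribed at will. Equivalently, its non-zero vectors have fewer than $k$ zeros. The orthogonal complement of a generic subspace is generic. We shall also use Stiemke's theorem: a subspace contains no non-zero non-negative vector if and only if its orthogonal complement contains a positive vector.

**Def. 3.** A *Gale pair* of type $(v,u)$, where $u+v+1=n$, consists of affine subspaces $\mathcal P,\mathcal Q\subset\mathbb R^n$ of dimensions $v$ and $u$, each containing a positive vector, such that

$$p^Tq=1\qquad\text{for all } p\in\mathcal P,\ q\in\mathcal Q. \tag{3}$$

Their direction spaces are denoted by $V$ and $U$, and their non-negative parts by $P$ and $Q$. The pair is *generic* if $V$ and $U$ are generic, and *neighborly* if $P$ and $Q$ are neighborly.

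By (3), $P$ and $Q$ are bounded. By dimension, $\mathcal P$ spans $U^\perp$, $\mathcal Q$ spans $V^\perp$, and each member of the pair is the set of all vectors satisfying (3) against the other. In a generic pair, $P$ and $Q$ are simple.

**Lemma 1.** For each admissible pair there is a generic Gale pair of type $(r,m-1)$ with $f(P)=f(X)$ and $f(Q)=\rho(Y)$. Conversely, for each generic Gale pair of this type there is an admissible pair satisfying the same equalities.

*Proof.* Given an admissible pair, let $\mathcal P=\{(x,Ax-a):x\in\mathbb R^r\}$, so that $V^\perp=\{(-A^Ty,y)\}$. By non-degeneracy, $\mathcal P$ contains a positive vector $p^+$. Since $X$ is bounded, $V^\perp$ contains a positive vector. Hence $\mathcal P$ and $\mathcal Q=\{q\in V^\perp:q^Tp^+=1\}$ form a Gale pair.

The slack vectors of $Y$ are the non-negative points of $q^0+V^\perp$, where $q^0=(b,0)$. In particular, $Y$ is non-empty. Put

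$$\mathcal Q_K=\{q\in q^0/K+V^\perp:\ q^Tp^+=1\}.$$

For large $K$, the set $KQ_K$ is a cross-section of $Y$ lying beyond all its extreme points. Thus $Q_K$ is simple and $f(Q_K)=\rho(Y)$. As $K\to\infty$, $\mathcal Q_K$ tends to $\mathcal Q$, and its partner $\mathcal P_K$ under (3) tends to $\mathcal P$. For large $K$, therefore, $P_K$ is simple and $f(P_K)=f(X)$. A further small displacement makes this pair generic.

Conversely, in a generic pair $\mathcal P$ has the form $\{(x,Ax-a)\}$. Choose $b$ outside finitely many hyperplanes, so that $Y$ is non-degenerate. The resulting pair $X,Y$ is admissible. Since $Q$ is simple, $\rho(Y)=f(Q_K)=f(Q)$ for large $K$. ∎

**Theorem 1.** Every admissible pair satisfies

$$m\le\rho(Y)\le\mu(n,m-1),\qquad m(r+1)\le\rho(X\times Y)\le\mu(n,r)\,\mu(n,m-1). \tag{4}$$

The lower bounds are attained for all $m,r\ge1$. Moreover, for every admissible pair there is another of the same order, with projectively equivalent $X$, in which $\rho(Y)=m$.

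*Proof.* A $d$-dimensional polytope has at least $d+1$ extreme points. So (4) follows from (1), (2) and Lemma 1.

Take the zero slacks at an extreme point of $X$ as coordinates, and scale the other constraints. Then $X=\{x\ge0:Bx\le e\}$. The map $x\mapsto x/(1+\kappa e^Tx)$ carries this bounded set onto $\{x\ge0:(B+\kappa ee^T)x\le e\}$. For large $\kappa$, the new matrix $A=-(B+\kappa ee^T)$ is negative. Choose $b$ so that $Y$ is non-degenerate.

Now argue as in the Corollary in [12]. Along a ray of $Y$, all components of $b-A^Ty$ increase. Hence the ray lies on a coordinate axis, and each axis carries exactly one ray. Thus $\rho(Y)=m$. Taking $X$ to be a simplex gives $\rho(X\times Y)=m(r+1)$. ∎

**Def. 4.** An admissible pair is *extremal* if $f(X)=\mu(n,r)$ and $\rho(Y)=\mu(n,m-1)$.

By Lemma 1, an extremal pair exists if and only if there is a neighborly generic Gale pair of type $(r,m-1)$. The next lemma is Gale's criterion.

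**Lemma 2.** In a generic Gale pair, $Q$ is neighborly if and only if every non-zero $z\in V$ has more than $\lfloor u/2\rfloor$ positive components. The same holds with $P,U,v$ in place of $Q,V,u$.

*Proof.* Suppose that $q\in Q$ vanishes wherever the non-zero vector $z\in V$ is positive. Since $z^Tq=0$, their supports are disjoint. By genericity these supports have at least $n-v+1$ and $v+1$ elements, which is impossible. This proves necessity. If no point of $Q$ vanishes on an index set $I$, Stiemke's theorem gives a $z\in V$ that is negative outside $I$. This proves sufficiency. ∎

**Theorem 2.** An extremal pair exists whenever $r\le3$ or $m\le4$.

*Proof.* By the symmetry of Def. 3, it suffices to construct a neighborly generic Gale pair with $v\le3$ and arbitrary $u$. Let $V$ consist of the vectors $z_i=(-1)^ig(i)$, where $g$ is a polynomial of degree less than $v$. This space is generic.

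Given a non-zero $z\in V$, perturb it within $V$ so that its zeros become negative. Since $g$ changes sign fewer than $v$ times, the components then fall into at most $v$ runs of alternating sign. Hence at least $(n-v)/2=(u+1)/2$ of them are positive. In particular, $V$ contains no non-zero non-negative vector, so $V^\perp$ contains a positive vector.

Let $h_i=n^2+i^2$ and $\mathcal P=h+V$. If $v$ is 2 or 3, then for each index $k$ the point of $\mathcal P$ with components

$$n^2+i^2-(-1)^{i-k}(n^2+2ki-k^2)$$

vanishes at $i=k$ and is positive elsewhere. The existence of such points survives a small change in $h$, which we choose so that the span of $\mathcal P$ is generic. Thus $P$ is neighborly; for $v\le1$ this is automatic. By Lemma 2, $Q$ is neighborly too. ∎

### Non-existence of Extremal Pairs

Until the end of the proof of Theorem 3, suppose given a neighborly generic Gale pair with $4\le v\le u$. By Lemma 2, every non-zero vector of $V$ has at least $(n-v)/2$ components of each sign.

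We may multiply a component by a positive factor in $\mathcal P$ and divide it by the same factor in $\mathcal Q$. Do this so that $\max_P p_i=1$ for each $i$. By linear programming duality, $1-p_i=w^Tp$ on $\mathcal P$ for some $w\ge0$. Then $w+e_i$ is a point of $Q$ whose $i$th component is at least 1. Averaging gives:

$$\text{for each non-empty index set } I \text{ there are } p\in P,\ q\in Q \text{ with } p_i,\,q_i\ge 1/|I| \text{ for all } i\in I. \tag{5}$$

We use John's theorem [10] in the following form. There are a Euclidean structure on $\mathcal P$ and a finitely supported random point $\xi$ of $P$ such that $\xi$ has identity covariance and $P$ lies within distance $\sqrt v$ of $\mathrm E\xi$. Let $g_i\ne0$ be the gradient of the function $p\mapsto p_i$ in this structure. Then $\xi_i$ has variance $|g_i|^2$.

The next lemma disposes of any bounded range of $v$. Its positive-definiteness argument is of a kind familiar in discrepancy theory [2].

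**Lemma 3.** $n\le 2\pi v^2\lceil v\ln 2n\rceil^{1/2}$.

*Proof.* Put $\hat g_i=g_i/|g_i|$. For $i\ne j$, take $p\in P$ with $p_i=p_j=0$. Then

$$0\le \xi_i/|g_i|\le\langle\hat g_i+\hat g_j,\ \xi-p\rangle\le2\sqrt v\,|\hat g_i+\hat g_j|.$$

A variable of variance 1 has range at least 2. Hence $\langle\hat g_i,\hat g_j\rangle\ge-1+1/(2v)$.

The sums $\Sigma_k=\sum_{i,j}\langle\hat g_i,\hat g_j\rangle^{2k+1}$ are squared lengths of tensors, so they are non-negative. For $k\ge k_0=\lceil v\ln2n\rceil$, each term is at least $-1/(2n)$ and the diagonal terms equal 1. Thus $\Sigma_k\ge n/2$ for these $k$.

Let $\gamma$ be a standard Gaussian vector in $V$, and put $b_k=4^{-k}\binom{2k}{k}$. Then

$$v^2\ge \mathrm E\Big(\sum_i\operatorname{sign}\langle\hat g_i,\gamma\rangle\Big)^2=\frac2\pi\sum_{i,j}\arcsin\langle\hat g_i,\hat g_j\rangle=\frac2\pi\sum_{k\ge0}\frac{b_k}{2k+1}\Sigma_k.$$

Since $b_k/(2k+1)\ge b_k-b_{k+1}$ and $b_{k_0}\ge1/(2\sqrt{k_0})$, the right side is at least $n/(2\pi\sqrt{k_0})$. ∎

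When $u$ is much larger than $v$, we need an improvement of (5) for large index sets.

**Lemma 4.** If $v\ge36$ and $n\ge v\ln v$, there is a point $p^\circ\in P$ with $p^\circ_i\ge \exp(-50)/\sqrt v$ for at least $9n/10$ indices $i$.

*Proof.* We first find $p^*\in P$ within distance 2 of every face $P\cap\{p_i=0\}$. This is an instance of the dimension-free Helly theorem of [1], and we include the argument. Take $\mathrm E\xi$ as origin and start there. While the current point is farther than 2 from one of these faces, add that face to a list, and move to the point of least norm common to all listed faces. Each move increases the squared norm by more than 4. Neighborliness permits $\lfloor v/2\rfloor$ moves, but that many would make the squared norm exceed $v$. So the process stops at a suitable $p^*$, and $p_i^*\le2|g_i|$ for all $i$.

Let $\zeta$ equal $\xi$ or $p^*$, each with probability $1/2$. Put $p^\circ=\mathrm E\zeta$ and $\delta_i=\mathrm E\xi_i-p_i^*$. The variance of $\zeta_i$ is $\sigma_i^2=|g_i|^2/2+\delta_i^2/4$. Also $p_i^\circ=p_i^*+\delta_i/2$. Since $p_i$ ranges from 0 to 1 on $P$, we have $1\le2\sqrt v\,|g_i|$. Hence

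$$0<p_i^\circ\le4\sigma_i,\qquad \sigma_i\ge\frac1{3\sqrt v}. \tag{6}$$

Let $W^k\in V$ be the sum of the first $k$ terms of a sequence of independent copies of $\zeta-p^\circ$. Fix $i$, and let $T$ be the first $k$ with $W_i^k<0$. Put $\omega=v^2/(v^2+1)$ and $\theta=2/(v\sigma_i)\le1$. The steps of $W_i^k$ lie in $[-1,1]$, and $\exp(-x)\ge1-x+x^2/4$ for $|x|\le1$. Therefore

$$\mathrm E\exp(-\theta W_i^1)\ge1+v^{-2}=1/\omega .$$

So $\omega^k\exp(-\theta W_i^k)$ is a submartingale. Up to time $T$ we have $W_i^k\ge-p_i^\circ$, and optional stopping gives

$$\mathrm E\,\omega^T\ge\exp(-\theta p_i^\circ)\ge1-\theta p_i^\circ.$$

Sparre Andersen's identity [8, XII.7] is the equality in

$$\sum_{k\ge1}\frac{\omega^k}{k}\Pr(W_i^k<0)=-\ln(1-\mathrm E\,\omega^T)\ge\ln\frac{v\sigma_i}{2p_i^\circ}.$$

Sum this over $i$. Each $W^k$ has at most $(n+v)/2$ negative components, and $\sum_k\omega^k/k=\ln(v^2+1)\le2\ln2v$. It follows that

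$$\sum_i\ln\frac{4\sigma_i}{p_i^\circ}\le n\ln16+v\ln2v\le5n.$$

By (6) the terms are non-negative, so at most $n/10$ of them exceed 50. For the remaining indices, (6) gives the assertion. ∎

We turn to basic solutions. From now on, $F$ denotes a set of $v$ indices and $S$ a set of $v+1$ indices. Let $p^F$ be the point of $\mathcal P$ that vanishes on $F$, and $q^S$ the point of $\mathcal Q$ that vanishes outside $S$. By genericity these points exist, are unique, and have no other zeros. Writing $F+i$ for $F\cup\{i\}$, we obtain from (3)

$$p_i^F\,q_i^{F+i}=1\qquad(i\notin F). \tag{7}$$

Subtracting a positive point of $P$ or $Q$ and applying Lemma 2 shows that *at least half of the non-zero components of each $p^F$ and each $q^S$ are positive.*

The distribution computed in the next proof is the known distribution of $j$-facets of a neighborly point set [3, 6].

**Lemma 5.** Let $J$ be the number of positive components of $p^F$, for uniformly random $F$, and let $N=u+1$. Or let $J$ be the corresponding number for $q^S$, and let $N=v+1$. In either case,

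$$\Pr\big(|J-N/2|>\kappa N/\sqrt v\big)\le4\exp(-\kappa^2/4)\qquad(\kappa>0). \tag{8}$$

In the second case there is an absolute constant $c>0$ such that

$$\Pr(|J-N/2|\le \ell)\ge c\,\ell/\sqrt v\qquad(1\le \ell\le\sqrt v). \tag{9}$$

*Proof.* We treat $p^F$ first. Let $I$ consist of $v+k$ indices, $k\ge1$, and restrict the span of $\mathcal P$ to these components. Its non-negative vectors form the cone over a simple neighborly polytope, which has $\mu(v+k,v)$ extreme points. These correspond to the vectors $\pm p^F$, $F\subset I$, that are positive on $I\setminus F$. Summing over $I$ gives

$$\sum_F\left[\binom{J(F)}{k}+\binom{N-J(F)}{k}\right]=\binom{n}{v+k}\mu(v+k,v)\qquad(1\le k\le N).$$

Let $\tilde J$ be $J$ or $N-J$ according to the toss of a fair coin. These equations determine the distribution of $\tilde J$.

The same equations hold for the space of polynomials of degree at most $v$, evaluated at $1,\dots,n$. There the signs alternate among the $v+1$ gaps left by $F$, and the gap sizes form a uniformly random composition of $N$ into non-negative parts. With $h=\lceil v/2\rceil$, this yields

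$$\Pr(\tilde J=j)\ \propto\ \binom{j+h-1}{h-1}\binom{N-j+h-1}{h-1}. \tag{10}$$

For odd $v$ this is immediate. For even $v$, the two choices of sign multiply the right side by $(j+h)/h$ and $(N-j+h)/h$, and these factors have constant sum. Formula (10) holds likewise for $q^S$, with $h=\lceil u/2\rceil$.

Thus $\tilde J$ is binomial with $N$ trials, with a success probability distributed as the median of $2h-1$ independent uniform variables on $[0,1]$. Both $N$ and $2h-1$ are at least $v/2$. Two applications of Hoeffding's inequality give

$$\Pr(|\tilde J/N-1/2|>2\varepsilon)\le4\exp(-v\varepsilon^2),$$

which is (8).

The probabilities (10) are symmetric and do not increase away from $N/2$. When $N=v+1$, (8) with $\kappa=4$ puts at least half their mass on $O(\sqrt v)$ central values. This gives (9). ∎

For the rest of the argument, $v$ exceeds a sufficiently large absolute constant. All constants implied by $O(\cdot)$ and $\Omega(\cdot)$ are absolute; in particular, they do not depend on $u$. Set

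$$\lambda=\lceil\ln v\rceil,\quad \tau=\lambda^2,\quad s=\lambda^3\sqrt v,\quad t=\lceil2\lambda n/\sqrt v\rceil,\quad t'=\lceil2\lambda\sqrt v\rceil,\quad N=u+1.$$

Note that $n\le2N$ and $\ln s\le\lambda$.

If $n\ge v\ln v$, let $H$ be the set of indices supplied by Lemma 4. Otherwise let $H$ consist of all indices; in that case $t\le s$, and (5) applies. In both cases $|H|\ge9n/10$, and for any $t$ indices in $H$ some point of $P$ is at least $1/s$ at all of them.

**Def. 5.**

- $F$ is *ordinary* if $p^F$ has at most $\lfloor u/2\rfloor+t$ positive components.
- $S$ is *ordinary* if $q^S$ has at most $\lfloor v/2\rfloor+t'$ positive components and $|S\setminus H|\le(v+1)/4$.
- $S$ is *low* if $q^S$ has at most $\lfloor v/2\rfloor+\tau$ positive components.

Lemma 5, together with Hoeffding's inequality for $|S\setminus H|$, gives

$$\Pr(F\text{ not ordinary})\le\frac1v,\qquad \Pr(S\text{ not ordinary})\le\frac2v,\qquad \beta:=\Pr(S\text{ low})=\Omega\Big(\frac{\lambda^2}{\sqrt v}\Big). \tag{11}$$

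Every $p^F$ has at least $N/4$ positive components with index in $H$. For ordinary $S$, the vector $q^S$ has at least $(v+1)/4$ such components.

**Lemma 6.**

(i) If $F$ is ordinary, fewer than $t$ indices $i\in H$ satisfy $0<p_i^F<1/s$.

(ii) If $S$ is ordinary, fewer than $t'$ indices satisfy $0<q_i^S<1/s$.

(iii) If $S$ is low, fewer than $\tau$ indices satisfy $0<q_i^S<1/\tau$.

*Proof.* If (i) fails, some $p\in P$ exceeds $p^F$ in $t$ of its positive components. Then $p^F-p$ is a non-zero vector of $V$ with at most $\lfloor u/2\rfloor$ positive components, contrary to Lemma 2. Parts (ii) and (iii) follow in the same way from (5), since $t'\le s$. ∎

Applying Lemma 6 repeatedly along a line gives information about larger components.

**Lemma 7.** Let $\alpha>0$.

(i) Fix $S$ and $j\notin S$. At most $\tau(1+2\alpha\tau\ln s)$ indices $i\in S$ satisfy

$$0<q_i^S\le\alpha,\qquad S-i+j\text{ is low},\qquad 1/s\le q_j^{S-i+j}\le s.$$

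(ii) Fix $F$ and $j\in F$. At most $t(1+2\alpha s\ln s)$ indices $i\in H\setminus F$ satisfy

$$0<p_i^F\le\alpha,\qquad F-j+i\text{ is ordinary},\qquad 1/s\le p_j^{F-j+i}\le s.$$

*Proof.* The points of $\mathcal Q$ that vanish outside $S+j$ form a line. Parametrize it by $\theta=q_j$, and put $\theta_i=q_j^{S-i+j}$. These numbers are distinct by genericity, and along the line

$$q_i=q_i^S\,(1-\theta/\theta_i).$$

Cover $[-\ln s,\ln s]$ by at most $1+2\alpha\tau\ln s$ half-open intervals of length $1/(\alpha\tau)$. Suppose that one interval contains $\ln\theta_i$ for $\tau+1$ of the indices in question. Let $k$ be the one among them with least $\theta_k$. Then the other $\tau$ satisfy

$$0<q_i^{S-k+j}\le\alpha(1-\theta_k/\theta_i)\le\alpha\ln(\theta_i/\theta_k)<1/\tau.$$

This contradicts Lemma 6(iii), and proves (i).

For (ii), use the line of points of $\mathcal P$ that vanish on $F-j$, the parameter $p_j$, intervals of length $1/(\alpha s)$, and Lemma 6(i). ∎

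**Theorem 3.** There is an absolute constant $n_0$ such that no neighborly generic Gale pair has $u,v\ge4$ and $n\ge n_0$. Consequently, every admissible pair with $r\ge4$, $m\ge5$ and $m+r\ge n_0$ satisfies

$$\rho(X\times Y)<\mu(n,r)\,\mu(n,m-1).$$

*Proof.* By symmetry we may take $v\le u$. Lemma 3 bounds $n$ in terms of $v$, so it suffices to reach a contradiction for all large $v$.

Call $(F,i)$, with $i\notin F$, a *flag*. By (7), its *value* $p_i^F$ equals $1/q_i^{F+i}$. In a uniformly random flag, both $F$ and $F+i$ are uniformly distributed. Call a flag

- *good* if $i\in H$, both $F$ and $F+i$ are ordinary, and its value lies in $[1/s,s]$;
- *bad* if $i\in H$ and its value is positive, but it is not good;
- *marked* if it is good and $F+i$ is low.

By (11) and Lemma 6(i), (ii),

$$\Pr(\text{bad})\le\frac3v+\frac tN+\frac{t'}{v+1}=O\Big(\frac\lambda{\sqrt v}\Big). \tag{12}$$

Let $w(F)$ be the fraction of the $N$ flags $(F,i)$ that are marked. At an ordinary $S$, at least a quarter of the flags $(S-i,i)$ are good or bad. So (11) and (12) give

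$$\beta\ \ge\ \mathrm Ew\ \ge\ \tfrac14(\beta-2/v)-\Pr(\text{bad})\ \ge\ \beta/5. \tag{13}$$

*Step 1: the marked flags are spread over many sets $F$.* Choose uniformly a set $F$ and distinct indices $i,j\notin F$. Given $S=F+i$ and $j$, the index $i$ is uniform in $S$. If $(F,i)$ and $(F,j)$ are both marked, then $S$ is low and $i$ satisfies the conditions of Lemma 7(i) with $\alpha=s$. Adding the contribution of $i=j$ to the second moment, we obtain

$$\mathrm Ew^2\le\beta\,\frac{\tau(1+2s\tau\ln s)}{v+1}+\frac\beta N=O\Big(\frac{\beta\lambda^8}{\sqrt v}\Big). \tag{14}$$

*Step 2: many flags have small values.* Call $F$ *flat* if fewer than $N/8$ components of $p^F$ are at least $v^{-1/4}$. In the experiment of Step 1, consider the event that $(F,j)$ is marked and $p_i^F\ge v^{-1/4}$. Its probability is at least $\frac19\mathrm E[w;\,F\text{ not flat}]$. On the other hand, the event implies the conditions of Lemma 7(i) with $\alpha=v^{1/4}$. Hence

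$$\mathrm E[w;\,F\text{ not flat}]\le\frac{9\tau(1+2v^{1/4}\tau\ln s)}{v+1}=O(\lambda^5v^{-3/4}).$$

By (11) this is at most $\beta/10$, so (13) gives $\mathrm E[w;\,F\text{ flat}]\ge\beta/10$. By the Cauchy–Schwarz inequality, (14) and (11),

$$\Pr(F\text{ flat})\ge\frac{\beta^2}{100\,\mathrm Ew^2}=\Omega(\lambda^{-6}).$$

Call a flag $(F,i)$ *small* if $i\in H$ and $0<p_i^F<v^{-1/4}$. Since every $p^F$ has at least $N/4$ positive components in $H$, a flat $F$ carries at least $N/8$ small flags. Thus

$$\Pr(\text{small})=\Omega(\lambda^{-6}). \tag{15}$$

*Step 3: few flags have small values.* Choose uniformly a set $S$ and distinct indices $i,j\in S$. Let $\mathcal E$ be the event that $(S-i,i)$ is small and $(S-j,j)$ is good. If $S$ is ordinary then, whatever $i$ is, the flag $(S-j,j)$ is good or bad with probability at least $1/5$. By (11), (12) and (15),

$$\Pr(\mathcal E)\ge\tfrac15\big(\Pr(\text{small})-2/v\big)-\Pr(\text{bad})=\Omega(\lambda^{-6}).$$

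Given $F=S-i$ and $j$, however, the index $i$ is uniform outside $F$, and $\mathcal E$ implies the conditions of Lemma 7(ii) with $\alpha=v^{-1/4}$. Therefore

$$\Pr(\mathcal E)\le\frac{t\,(1+2v^{-1/4}s\ln s)}{N}=O(\lambda^5v^{-1/4}).$$

Since $\lambda=\lceil\ln v\rceil$, these two estimates are incompatible for large $v$. This proves the first assertion. The second follows from (1), (2) and Lemma 1. ∎

## C. Discussion

Theorem 3 has two consequences that make no mention of linear programs. In both, $u,v\ge4$ and $n=u+v+1\ge n_0$, and "neighborly" has its usual meaning in terms of vertices.

First, let $\mathbb R^n$ be the orthogonal sum of $V$, $U$ and the line through $e$, where $\dim V=v$ and $\dim U=u$. Then $e+V$ and $e/n+U$ form a Gale pair. Up to similarity, $P$ and $Q$ are the polars of the projections of the regular simplex $\operatorname{conv}\{e_1,\dots,e_n\}$ onto $V$ and $U$. If both projections were simplicial neighborly polytopes with $n$ vertices, a small displacement would give a neighborly generic pair. So this cannot happen.

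Second, take $n$ points of $\mathbb R^v$ and a point $o$ in their convex hull, all in general position. The convex combinations representing $o$ form the polytope $Q$ of a generic Gale pair, in which $\mathcal P$ consists of the value vectors of affine functions equal to 1 at $o$. The extreme points of $Q$ correspond to the $v$-simplices on the given points that contain $o$, so there are at most $\mu(n,u)$ such simplices (compare [17]). By Theorem 3, this bound is not attained when the $n$ points are the vertices of a neighborly polytope.

There is no such obstruction for the full class of matrices in Lemke's Theorem 5. For polynomials $g$ of degree less than $n$, let $M$ send $(g(1),\dots,g(n))$ to $(g(1+\varepsilon),\dots,g(n+\varepsilon))$. For small $\varepsilon>0$, the matrix $M$ is close to the identity and hence positive definite. The set $\{z\ge0:Mz\ge0\}$ is the cone over the polar of a cyclic polytope. For a generic right-hand side, the feasible set therefore has $\mu(2n,n-1)$ rays, the most that (2) allows. The identity matrix itself gives exactly $n$ rays, which is Lemke's lower bound.

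Two matters are left open. The constant $n_0$ can be extracted from the proof but is very large, and we do not know whether any extremal pair exists with $r\ge4$ and $m\ge5$. Also, Theorem 3 gives a strict inequality, but no estimate of how far the true maximum lies below the bound in (4).
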